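# FACET THEOREMS FOR CHAINS OF IDENTICAL BLOCKS ARE UNDECIDABLE FOR THE ASYMMETRIC TRAVELING SALESMAN POLYTOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carr proposed in 1994 that computers might construct facet proofs for traveling salesman polytopes. We study this question for chain families of inequalities. In such a family one block of vertices is repeated, only nearby blocks are joined by nonzero coefficients, and the right hand side is affine in the number of blocks.

We prove that no algorithm decides whether all members of a chain family define facets of the asymmetric traveling salesman polytope, or whether all but finitely many do. This holds even when the coefficients lie in $\{-1,0,1,2\}$ and every member defines a face of codimension one or two. In contrast, suppose the graph has enough vertices that the inequalities ignore (three suffice for nonnegative coefficients). Then the set of lengths that give facets is ultimately periodic, and it can be computed up to finitely many exceptions.

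## 1 Introduction

A *tour* is a hamilton cycle of a complete directed graph. The asymmetric traveling salesman (ATSP) polytope is the convex hull of the incidence vectors of the tours. A facet theorem says that the members of some infinite family of inequalities define facets of this polytope, perhaps with a few exceptions.

Carr [1] proved such a theorem for clique trees, as Fischetti [2] had done earlier. His dimension reduction technique is very mechanical. He concluded that patience would almost always make it succeed, and he hoped that a program could sometimes construct the proof. This paper asks how far any such program can go, on families much more regular than the family of all clique trees.

A *chain family* has one inequality $ax\le b_k$ for each $k\ge0$. It is given by disjoint finite sets $B\neq\emptyset$ and $C$, a *width* $w$, two integers $b',b''$, and a finite table of integers, with the following meaning.

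(i) Member $k$ has vertex set $(B\times\{0,\dots,k\})\cup(C\times\{0\})$. The vertices with second coordinate $i$ form *layer* $i$.

(ii) The arc from $(\beta,i)$ to $(\beta',j)$ has coefficient $0$ if $|i-j|>w$.

(iii) Otherwise the table gives its coefficient as a function of $\beta$, $\beta'$, $j-i$, $\min(i,w)$ and $\min(k-i,w)$.

(iv) The right hand side is $b_k=b'+b''k$.

For example, put $k+1$ handles of size three in a row. Let each meet three teeth, let consecutive handles share a tooth, and give each tooth one vertex outside the handles. These clique trees form a chain family with $|B|=5$, $|C|=1$ and $b_k=4k+4$. Member $0$ is the comb on six vertices, which is not a facet. All other members are facets [1, 2].

Our main result is that the exceptions can be as complicated as any recursively enumerable set.

**THEOREM 1:** From a program enumerating a set $A$ of nonnegative integers, one can construct a chain family of width $8$, with coefficients in $\{-1,0,1,2\}$, that has the following properties.

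(i) Every member is valid for the ATSP polytope and defines a face of codimension one or two.

(ii) Let $E$ be the set of $k$ for which member $k$ is not a facet. Sending $k$ to the exponent of $2$ in $k$ is a bijection from $E$ onto $A$.

**COROLLARY 1:** For chain families the following hold.

(i) Deciding whether all members define facets is $\Pi^0_1$-complete.

(ii) Deciding whether all but finitely many members define facets is $\Sigma^0_2$-complete.

(iii) For every consistent, recursively axiomatized extension of Peano arithmetic, there is a family whose members all define facets although the theory does not prove this.

The construction also turns number-theoretic questions into facet questions.

**COROLLARY 2:** There is a chain family of valid inequalities such that, for even $k\ge2$, member $k$ defines a facet if and only if $k+1$ is a prime with primitive root $2$.

Whether infinitely many even members of this family define facets is thus the qualitative form of Artin's conjecture for the base $2$.

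Carr's induction starts from combs that miss a vertex of the graph. Similarly, the tree composition of Queyranne and Wang [4] covers the clique trees that miss a vertex. Such spare vertices turn out to affect what is decidable. Call an element of $C$ *idle* if all its arcs have coefficient zero in every member. Let $\Delta$ be the largest number of negative coefficients on the arcs leaving one vertex of a member.

**THEOREM 2:** Given a chain family with at least $\max(3,\Delta+1)$ idle vertices, one can compute a modulus $N$ and a set of residues with the following property. For all but finitely many $k$, member $k$ defines a facet of the ATSP polytope if and only if $k \bmod N$ is one of these residues. In particular, it is decidable whether all but finitely many members define facets.

The closest earlier work that we know is of three kinds. Papadimitriou and Wolfe [5] showed that recognizing a single facet of the symmetric polytope is $D^p$-complete. Köppe and Zhou [6] automated extremality proofs for parametric families in the Gomory–Johnson model. An undecidability theorem for flag vectors of general polytopes appears in [7]. None of these addresses decidability for infinite families of traveling salesman inequalities.

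## 2 Background for the proof

### 2.1 equations on a face

The codimension of a nonempty face is the dimension of the space of affine functions on the polytope that vanish on the face. On three or more vertices, every equation valid for all tours is a combination of the degree equations [3]. Its coefficients therefore have the form $\lambda_u+\mu_v$.

Let $\mathcal T$ be a set of tours and $L$ a set of vertices. Say that $u$ *precedes* $L$ if $\mathcal T$ contains a tour that visits $L$ consecutively right after $u$, together with all tours obtained from it by reordering $L$. Define "$v$ *follows* $L$" similarly.

**LEMMA 1:** Let $yx$ be constant on $\mathcal T$, let $|L|\ge3$, and suppose that some vertex precedes $L$. After adding multiples of the degree equations of vertices of $L$, the vector $y$ vanishes inside $L$. Then $y_{uz}$ and $y_{zv}$ are independent of $z\in L$ whenever $u$ precedes $L$ and $v$ follows $L$.

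PROOF: Contract the part of such a tour outside $L$ to one vertex. All tours of the contracted graph have the same value, so $y$ has the form $\lambda_u+\mu_v$ there. This allows us to make $y$ vanish inside $L$.

Now apply the same argument to any such tour. We get $\lambda_z+\mu_{z'}=0$ for all distinct $z,z'\in L$. Since $|L|\ge3$, both $\lambda$ and $\mu$ are constant on $L$. ∎

### 2.2 counter graphs

An *action* is one of the following five relations on $\{0,\dots,k\}$:

$$\text{keep}=\{(i,i)\},\quad \text{up}=\{(i,i+1)\},\quad \text{down}=\{(i,i-1)\},\quad \text{zero}=\{(0,0)\},\quad \text{top}=\{(k,k)\}.$$

A *counter system* has a finite set of at least two *states*, one of which is *marked*, and a finite set of *rules* $(\sigma,\sigma',\xi,\eta)$. Here $\sigma\ne\sigma'$ are states and $\xi,\eta$ are actions.

Its graph $G_k$ has a vertex $(\sigma,i,j)$ for every state $\sigma$ and all $0\le i,j\le k$. A rule puts an undirected edge between $(\sigma,i,j)$ and $(\sigma',i',j')$ whenever $(i,i')\in\xi$ and $(j,j')\in\eta$. A component of $G_k$ is *unmarked* if none of its vertices has the marked state.

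### 2.3 outline of proof

Parts I and II prove the following statement.

**PROPOSITION:** From a counter system one can construct a chain family of valid inequalities, of width $8$ and with coefficients in $\{-1,0,1,2\}$, such that the face of member $k$ has codimension

$$1+(\text{number of unmarked components of }G_k).$$

The idea is that an equation on the face has an unknown coefficient on every arc, including the arcs that the inequality ignores. An arc from layer $i$ to layer $j$ stores two counters, and tight tours relate its coefficient to the coefficients for neighboring counter values. Part III programs the counters, and Part IV proves Theorem 2.

Several ingredients adapt known ideas. The parity conditions of Part I are in the spirit of Gomory's group relaxations [8], and the sliding argument is Gallai's forcing relation [9]. Our diamonds are two-vertex versions of those in [10], and our loop cities play the role of the clones of [11]. The encoding of machines is due to Minsky and Conway [13, 14], and reading two counters as a position in a square goes back to [15]. The passage to path systems in Part IV is a form of monotonization [12].

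# Part I: first part of proof

## 3 type of cost function under investigation

Fix a counter system and an integer $k\ge0$. This part studies an auxiliary minimization problem, which Part II embeds in the ATSP.

### 3.1 places and links

For each state $\sigma$ introduce two *types*, $X_\sigma$ and $Y_\sigma$. A *guard* is any unordered pair of distinct types, except a pair $\{X_\sigma,Y_\sigma\}$ with $\sigma$ unmarked. The rules and the guards are called *link colors*. There are at least three of them.

For every type $\tau$ and layer $i$, take a *main star* $\tau(i)$ and a *shadow star* $\tau^*(i)$. Each star has a center and one leaf for each link color. Join the centers of the shadow stars into a path that starts at one additional vertex and runs through the layers in turn, using the same order in each layer. This gives a forest $\Phi$. Its trees are the main stars and one large tree, the *ground*. Every tree has a vertex of degree at least three.

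Some pairs of leaves are now declared to be *links*. Links are not edges of $\Phi$. For each layer $i$ do the following.

(i) For each guard $\alpha$ and each $\tau\in\alpha$, link the $\alpha$-leaves of $\tau(i)$ and $\tau^*(i)$.

(ii) For each rule $\alpha=(\sigma,\sigma',\xi,\eta)$, link the $\alpha$-leaves of $X_\sigma(i)$ and $X_{\sigma'}(i')$ if $(i,i')\in\xi$. If there is no such $i'$, link those of $X^*_\sigma(i)$ and $X^*_{\sigma'}(i)$. Do the same with $Y$ and $\eta$.

These links have color $\alpha$ and are assigned to layer $i$. Each layer has two links of each link color. Since actions are partial injections, no leaf lies on two links.

A *place* is a vertex or an edge of $\Phi$. Two places are *incident* if one is an end of the other, and *apart* if they are distinct and not incident. The two ends of a link together form a *site*. Every other place is a site by itself.

### 3.2 jumps

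Each place $P$ carries two *points*, $P^+$ and $P^-$. Write $\bar p$ for the other point at the place of $p$. A *jump* is an ordered pair $(p,q)$ of points. If $P$ and $Q$ are their places, its cost is

$$c(p,q)=\begin{cases}0&\text{if }p=q,\text{ or }Q\text{ is an end of the edge }P,\\ 1&\text{if }P\text{ and }Q\text{ are apart},\\ 2&\text{if }q=\bar p,\text{ or }P\text{ is an end of the edge }Q.\end{cases}$$

Sets of jumps may have repetitions, and trivial jumps $(p,p)$ are ignored. A function on jumps is extended to sets of jumps by summation. In particular, let $\partial(p,q)=e_q-e_p$, where the $e_p$ are unit vectors.

Certain jumps are called *switches*. Each link $PQ$ gives the switch $(P^+,Q^+)$, which has the color of the link. Each place $P$ gives the switch $(P^+,P^-)$, which has a new color $\gamma$. The switches form a forest on the points, so their vectors $\partial s$ are linearly independent.

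For an integer combination $\sum_s m_s\,\partial s$, the *sum of a color* is the sum of $m_s$ over the switches of that color. Let $\Lambda$ be the lattice of combinations in which every color has even sum.

A set $J$ of jumps is *feasible* if $\partial J$ is a combination in which $\gamma$ has odd sum and every other color has even sum. It is *tight* if also $c(J)=2$. Directly from the definitions,

$$\{(p,q),(q,\bar p)\}\ \text{ is tight for all points }p,q. \tag{1}$$

For an unmarked component $Z$ of $G_k$, define $\omega_Z$ as follows. If $(\sigma,i,j)\in Z$, $p$ is in $X_\sigma(i)$ and $q$ is in $Y_\sigma(j)$, put $\omega_Z(p,q)=1$ and $\omega_Z(q,p)=-1$. All other values are zero.

### 3.3 needed facts about feasible sets

**LEMMA 2:** Every feasible $J$ has $c(J)\ge2$. If $J$ is tight, then $\omega_Z(J)=0$ for every unmarked component $Z$.

PROOF: A feasible set is nonempty, and it enters and leaves each site equally often. Decompose it into closed walks on the sites. A jump of cost zero goes from an edge of $\Phi$ to a vertex, so it cannot be followed by another such jump. Hence every walk contains a jump of positive cost.

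Call the stretch from the head $q$ of a positive jump to the tail $p$ of the next positive jump a *passage*. A passage first uses at most one jump of cost zero, which stays in the tree of $q$. It has then reached either the place of $p$, or the other end of a link at that place. In the second case it *crosses* the link.

The coefficient of a link in $\partial J$ is its signed number of crossings. So each link color is crossed an even number of times.

Suppose $J$ has only one positive jump $(p,q)$. Its single passage crosses no link. Thus $q=\bar p$, or the place of $p$ is an end of the place of $q$. The cost is $2$. Every jump of $J$ stays within a tree, so $\omega_Z(J)=0$. This also proves that $c(J)\ge2$ always.

In the remaining tight case there are two positive jumps, $(p,q)$ and $(p',q')$. If the passages lead from $q$ to $p$ and from $q'$ to $p'$, then each jump joins trees that are equal or linked. No link joins a main $X$-star to a main $Y$-star, so $\omega_Z(J)=0$.

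Otherwise the passages lead from $q'$ to $p$ and from $q$ to $p'$. It suffices to show that $\omega_Z(p,q)=\omega_Z(q',p')$. This is clear if no link is crossed. If some link is crossed, both passages cross links of one color $\alpha$.

Suppose that one of the two values is nonzero, so that its trees are $X_\sigma(i)$ and $Y_\sigma(j)$ with $(\sigma,i,j)\in Z$. As $\sigma$ is unmarked, no guard has links at both stars. Hence $\alpha$ is a rule. Its two states are distinct, so the two links lead to $X_{\sigma'}(i')$ and $Y_{\sigma'}(j')$ for a neighbor $(\sigma',i',j')$ of $(\sigma,i,j)$ in $G_k$. This neighbor is in $Z$, and the two values agree. ∎

### 3.4 main body of first part of proof

**LEMMA 3:** Let $F$ be a real function on jumps, with $F(p,p)=0$, that is constant on the tight sets of at most three jumps. Then on feasible sets $F$ agrees with a linear combination of $c$ and the functions $\omega_Z$.

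PROOF: Subtract a multiple of $c$ so that the constant is zero. Statement (1) gives three relations.

(a) $F(q,\bar p)=-F(p,q)$.

(b) If $(p,q)$ and $(p',q')$ have equal cost and $\partial(p,q)-\partial(p',q')\in\Lambda$, then $F(p,q)=F(p',q')$. Indeed, $(q,\bar p)$ completes either jump to a tight set. In particular $F(p,q)=F(\bar p,\bar q)$.

(c) If $c(p,r)=c(p,q)+c(q,r)$, then $F(p,r)=F(p,q)+F(q,r)$. Here we complete both sides with $(r,\bar p)$.

*Removing the signs.* Let $Q$ be an end of the edge $P$, and let $R$ be apart from both. Relation (c) applies to all points $p,q,r$ at these places. Using it with $q$ and with $\bar q$ gives

$$F(p,q)-F(p,\bar q)=F(\bar q,r)-F(q,r).$$

By (b), replacing $r$ with $\bar r$ negates the right side. So both sides vanish. With (a), (b) and (c), it follows that between any two of $P,Q,R$ the value of $F$ does not depend on the signs.

Any two distinct places belong to such a triple. For incident places take $R$ in another tree. For places that are apart, we need a place incident with one and apart from the other. This is clear in different trees. Within one tree, if one of the places is an edge, take its end farther from the other place. If both are vertices, one of them lies on an edge that misses the other.

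Also $F(p,\bar p)=0$ by (a). Therefore $F(p,q)=f(P,Q)$ for an antisymmetric function $f$ on pairs of places.

*Sliding.* The incidence graph of the places is a forest. So there is a function $\phi$ on places such that

$$\omega(P,Q):=f(P,Q)-\phi(Q)+\phi(P)$$

vanishes on incident pairs. By (c), $\omega$ is unchanged when one argument slides to an incident place, provided that the arguments are apart before and after the move.

We claim that $\omega=0$ within each tree. For a path $R',M,R$ of vertices of $\Phi$, sliding gives

$$\omega(R',M)=\omega(R',R)=\omega(M,R).$$

If $M$ has three or more neighbors $R_1,R_2,\dots$, then $\omega(M,R_i)=-\omega(M,R_j)$ for all $i\ne j$, so these values are zero. The displayed relation spreads this to all pairs of adjacent vertices in the tree. Any pair of places that are apart can slide away from each other until both are vertices, and then toward each other until they are adjacent. This proves the claim.

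Between two different trees, sliding shows that $\omega$ is constant. Add a constant to $\phi$ on each main star so that $\omega$ vanishes between that star and the ground.

*Using the links.* For a link $PP'$, relation (b) gives $f(P,P')=f(P',P)$. Thus $f(P,P')=0$, that is,

$$\phi(P)-\phi(P')=\omega(P,P'). \tag{2}$$

For distinct links $PP'$ and $QQ'$ of one color, (b) gives

$$f(P,Q)=f(P',Q'). \tag{3}$$

By (2), $\phi$ agrees at the two ends of every link that meets the ground. Applying (3) to a guard now shows that $\omega$ vanishes between any two main stars whose types lie in that guard. This covers all pairs of main stars except $X_\sigma(i),Y_\sigma(j)$ with $\sigma$ unmarked.

In particular $\omega$ vanishes on every link. By (2), $\phi$ is constant on sites, so it contributes nothing to $F(J)$ when $J$ is feasible.

Finally apply (3) to the rules. It shows that the value of $\omega$ from $X_\sigma(i)$ to $Y_\sigma(j)$ is constant as $(\sigma,i,j)$ ranges over a component of $G_k$. This value is zero when $\sigma$ is marked. So $\omega$ is a combination of the $\omega_Z$. ∎

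# Part II: second part of proof

## 4 type of inequality under investigation

### 4.1 cities used in second part

The vertices of the ATSP instance will be called *cities*. Each city $v$ has an entry point $\mathrm{in}(v)$ and an exit point $\mathrm{out}(v)$.

For each color, list its switches $s_1,\dots,s_r$ layer by layer, in the same order in each layer, and write $s_j=(s_j^0,s_j^1)$. An edge of the ground path belongs to the layer of its later end, and the additional vertex belongs to layer $0$.

For $\gamma$ we require consecutive places to be apart. To arrange this, list the edges of a layer and then its vertices. Let both lists begin in the main star of one fixed type and end in the main star of another.

Each color has the following *bundles*, each with two *lanes* $\ell_0$ and $\ell_1$:

(i) for $2\le j\le r$, a straight bundle with $\ell_0=(s_{j-1}^0,s_j^0)$ and $\ell_1=(s_{j-1}^1,s_j^1)$;

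(ii) one twisted bundle with $\ell_0=(s_1^0,s_2^1)$ and $\ell_1=(s_1^1,s_2^0)$.

Every lane is a jump of cost $1$. For a bundle $b$, put $d_b=\partial\ell_1-\partial\ell_0$. This equals $\partial s_j-\partial s_{j-1}$ or $-\partial s_1-\partial s_2$. The vectors $d_b$ lie in $\Lambda$ and are linearly independent.

The cities are as follows.

(i) A bundle with lanes $(p_0,q_0)$ and $(p_1,q_1)$ has $16$ *diamonds*. A diamond is a pair of cities $u,v$ with

$$\mathrm{in}(u)=p_0,\quad \mathrm{out}(v)=q_0,\quad \mathrm{in}(v)=p_1,\quad \mathrm{out}(u)=q_1.$$

(ii) The same bundle has $8$ *return cities* with $(\mathrm{in},\mathrm{out})=(q_0,p_0)$ and $8$ with $(\mathrm{in},\mathrm{out})=(q_1,p_1)$.

(iii) Each point $p$ has a set $L_p$ of five *loop cities* with $\mathrm{in}=\mathrm{out}=p$.

(iv) One *odd city* has $(\mathrm{in},\mathrm{out})=s_*$, the first switch of color $\gamma$.

Let there be $n$ cities and $D$ diamonds. The inequality is

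$$ax\le n+D-2,\qquad a_{uv}=\begin{cases}2&\text{if }\{u,v\}\text{ is a diamond},\\ 1-c(\mathrm{out}(u),\mathrm{in}(v))&\text{otherwise.}\end{cases} \tag{4}$$

These inequalities form a chain family. Assign each straight bundle to $s_j$ and each twisted bundle to $s_1$, so that every switch has one bundle. Put the cities of a bundle in the layer of its switch, and loop cities in the layer of their place. All layers then have the same cities, except that layer $0$ also has the odd city and the cities of the additional vertex. These extra cities form $C$. Both $n$ and $D$ are affine in $k$.

The points of a city are within two layers of it, and incident places are within one layer of each other. So nonzero coefficients span at most five layers. The construction is translation invariant except for cities of layers $0$, $1$ and $k$. Hence width $8$ suffices.

### 4.2 needed facts about tours

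In a tour, a diamond is in *position* $0$ if the arc $(u,v)$ is used, in position $1$ if $(v,u)$ is used, and *broken* otherwise. In position $h$, the entry and exit points of the pair are those of the lane $\ell_h$.

The set $J(T)$ of a tour $T$ contains the jump $(\mathrm{out}(u),\mathrm{in}(v))$ for each arc $(u,v)$ of $T$ that is not inside a diamond. It also contains one copy of $\ell_0$ for each broken diamond. The multiplicities in $J(T)$ are affine functions of the incidence vector of $T$. Counting arcs gives

$$a(T)=n+D-c(J(T)).$$

The tour traces a closed walk on the points. The two cities of a broken diamond together contribute $\partial\ell_0+\partial\ell_1$ to its boundary. So if $n_b$ diamonds of bundle $b$ are broken or in position $1$, then $J=J(T)$ satisfies

$$\partial J+\partial s_*+\sum_b(n_b-8)\,d_b=0. \tag{5}$$

Thus $J(T)$ is feasible. By Lemma 2, inequality (4) is valid, and $T$ satisfies it with equality exactly when $J(T)$ is tight.

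**LEMMA 4:** For every feasible $J$ with at most three jumps, equation (5) has an integer solution with $2\le n_b\le14$. For any choice of $n_b$ diamonds in each bundle $b$, there is a tour $T$ with $J(T)=J$ that has these diamonds in position $1$ and all others in position $0$.

PROOF: Write $-\partial J-\partial s_*=\sum m_s\partial s$, which lies in $\Lambda$. For the switch of a link $PQ$, $m_s$ is the sum of the coordinates at $Q^+$ and $Q^-$. For the switch of a place $P$, it is the coordinate at $P^-$. So in each color $\sum|m_s|\le7$. This sum is even, and hence at most $6$.

Give the twisted bundle the coefficient $-\frac12\sum m_s$. What remains of the color has sum zero, and its absolute values add up to at most $12$. The coefficients of the straight bundles are its partial sums up to sign, so they have absolute value at most $6$. This gives the numbers $n_b$.

Form a digraph on the points. Its arcs are the jumps of $J$, the chosen lane of each diamond, and the arc $(\mathrm{in},\mathrm{out})$ of each return city and of the odd city. By (5), in-degree equals out-degree at every point. The return cities of color $\gamma$ connect all points, and they still do so after any two are removed.

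An Euler circuit therefore lists all cities except the loop cities. Insert each loop city at any visit to its point, making sure that consecutive jumps are separated by one. This gives the tour. ∎

### 4.3 main body of second part of proof

Let $yx$ be constant on the tours that satisfy (4) with equality. We show that, after adding degree equations to $y$, there is a function $F$ with $F(p,p)=0$ and

$$y(T)=F(J(T))+\text{constant}\qquad\text{for all tours }T. \tag{6}$$

#### 4.3.1 beginning phase

Apply Lemma 4 to the tight set $\{s_*\}$. A city $u$ of a diamond can be made the last city of its diamond. So for any city $u$ that is not a loop city, we can insert all of $L_{\mathrm{out}(u)}$ directly after $u$, in any order. Similarly, we can insert $L_{\mathrm{in}(v)}$ directly before any such city $v$.

Apply Lemma 1 to each $L_p$. Then use the degree equations of the other cities to obtain

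$$y_{uz}=0\ \ (z\in L_{\mathrm{out}(u)}),\qquad y_{zv}=0\ \ (z\in L_{\mathrm{in}(v)}) \tag{7}$$

for all cities $u,v\neq z$.

Let $(u,v)$ be any arc not inside a diamond, and put $p=\mathrm{out}(u)$ and $q=\mathrm{in}(v)$. Form the digraph of Lemma 4 for the tight set (1). If $u$ or $v$ is in a diamond, choose the positions so that $u$ is last in its diamond and $v$ is first in its diamond. This is possible because $2\le n_b\le14$.

Merge the arc that contains $u$, the jump $(p,q)$ and the arc that contains $v$ into a single arc. A loop city counts as a loop here. The digraph is still Eulerian and connected. So we get a tight tour through $(u,v)$ in which each set $L_r\setminus\{u,v\}$ is visited consecutively, in any order we wish.

These sets have at least three cities. Any $z\in L_p\setminus\{u,v\}$ can therefore be taken from the interior of its run and put between $u$ and $v$. The tour stays tight, and (7) gives $y_{uv}=y_{zv}$. Likewise $y_{uv}=y_{uz'}$ for $z'\in L_q\setminus\{u,v\}$.

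Repeating these replacements shows that $y_{uv}$ depends only on $p$ and $q$. Call it $F(p,q)$. By (7), $F(p,p)=0$.

#### 4.3.2 middle phase

For a diamond $\{u,v\}$, labeled as in 4.1, consider $y_{vu}-y_{uv}$. By Lemma 4, any two diamonds of a bundle can exchange opposite positions while $J(T)=\{s_*\}$ and all other positions stay fixed. So this difference has a common value $h_b$ on each bundle $b$.

Since the $d_b$ are independent, there is a function $\pi$ on points with $\pi\cdot d_b=-h_b$ for all $b$. Add $\pi(\mathrm{in}(v))-\pi(\mathrm{out}(u))$ to the coefficient of every arc $(u,v)$. This is a combination of degree equations. It adds $\pi(q)-\pi(p)$ to $F(p,q)$, and it adds $\pi\cdot d_b$ to $h_b$. Now the two arcs of each diamond have equal coefficients.

#### 4.3.3 ending phase

Fix a diamond $\{u,v\}$ with $\ell_0=(p,q)$. Form the digraph of Lemma 4 for the tight set (1), with this diamond in position $1$.

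Replace its lane $\ell_1$ and the jump $\ell_0$ by the two arcs $(\mathrm{in}(u),\mathrm{out}(u))$ and $(\mathrm{in}(v),\mathrm{out}(v))$. No degree changes. An Euler circuit, with a loop city put before the remaining jump, gives a tight tour in which this diamond is broken.

Comparing the tours before and after the replacement gives $y_{uv}=y_{vu}=-F(\ell_0)$. Breaking a diamond therefore adds $F(\ell_0)$ to the contribution of the diamond arcs. This proves (6).

#### 4.3.4 evaluation of results

By Lemma 4, $F$ satisfies the hypothesis of Lemma 3. So every affine function that vanishes on the face of (4) is a combination of

$$c(J(T))-2\qquad\text{and}\qquad\omega_Z(J(T)),\ \ Z\text{ unmarked}.$$

By Lemma 2, all these functions do vanish on the face.

They are also independent. Take points $p$ in $X_\sigma(i)$, $q$ in $Y_\sigma(j)$ and $r$ in the ground. The sets

$$\{(p,q),(q,r),(r,\bar p)\}\qquad\text{and}\qquad\{(q,p),(p,r),(r,\bar q)\}$$

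are feasible and have cost $3$. By Lemma 4 both come from tours. The function $\omega_Z$ takes the values $1$ and $-1$ on them if $(\sigma,i,j)\in Z$, and vanishes on both otherwise. In a vanishing combination, adding the two values shows that the coefficient of $c(J(T))-2$ is zero. It then follows that every other coefficient is zero. This proves the Proposition. ∎

# Part III: third part of proof

## 5 type of counter system under investigation

### 5.1 an increasing map that enumerates $A$

From the given program, construct a register machine [13] that starts with empty registers and runs forever. Let it reach a distinguished *print* instruction exactly once for each element of $A$, with that element in its first register, and at no other time.

Assign distinct primes to the registers and the instructions, with $2$ assigned to the first register. Let $N$ be their product, and let $z>N$ be another prime. Encode the configuration at time $t$ as

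$$x=z^t\cdot(\text{prime of the current instruction})\cdot\prod(\text{prime of a register})^{\text{its content}}.$$

As in [14], one step multiplies $x$ by a fraction $g_r/h_r$ that depends only on $r=x\bmod N$, where $h_r$ divides both $r$ and $N$. The factor $z$ ensures that $g_r>h_r$. For residues not divisible by exactly one instruction prime, put $g_r=z$ and $h_r=1$.

This defines a map $g$ on the positive integers with $g(x)>x$. Let $x_0$ encode the initial configuration. Let $E$ consist of the numbers in $x_0,g(x_0),g(g(x_0)),\dots$ that are divisible by the prime of the print instruction. Taking the exponent of $2$ is a bijection from $E$ onto $A$.

### 5.2 main body of third part of proof

Consider the following program with counters $i,j\in\{0,\dots,k\}$. It has two terminal states, *stop* and *overflow*, and *stop* is marked.

0. Add $x_0$ to $i$.
1. If $i=0$, stop.
2. Transfer $i$ to $j$ one unit at a time. Keep in the state the number $r$ of units moved, modulo $N$.
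3. If $j=k$ and the print prime divides $r$, stop.
4. While $j>0$, subtract $h_r$ from $j$ and add $g_r$ to $i$. Then go to line 1.

An addition that would exceed $k$ leads to *overflow*. A subtraction that would go below zero leads to *stop*.

The program can be written with two kinds of instruction: "increase a counter, or branch if it equals $k$" and "decrease a counter, or branch if it equals $0$". A test is such a move followed by its inverse. Each instruction gives two rules. If an instruction leads to its own state, insert a state that does nothing. We obtain a counter system in which every nonterminal configuration has exactly one successor.

The program terminates from *every* configuration. The loops in lines 2 and 4 each decrease a counter. Once line 4 has been completed, $j=0$. From then on, each full round replaces $i>0$ by $g(i)>i$. So each component of the graph contains exactly one terminal configuration.

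Let *start* be the first state of line 0. From $(\mathit{start},0,0)$ the program runs through $x_0,g(x_0),\dots$ as long as these numbers are at most $k$. It stops if $k\in E$ and overflows otherwise.

Now add a new state and three rules from *overflow* to it, with actions (keep, keep), (up, keep) and (keep, up). These merge all components that end in *overflow*, and all configurations of the new state, into a single component. Every other component contains a marked vertex.

Finally add the rule $(\mathit{stop},\mathit{start},\text{zero},\text{zero})$. Its only edge joins $(\mathit{start},0,0)$ to a marked vertex. So $G_k$ has exactly one unmarked component if $k\in E$, and none otherwise. Theorem 1 now follows from the Proposition. ∎

### 5.3 evaluation of results

PROOF OF COROLLARY 1: Whether a single member defines a facet is decidable by listing tours. So the two problems lie in $\Pi^0_1$ and $\Sigma^0_2$. Emptiness and finiteness of a recursively enumerable set are complete for these classes [16], and Theorem 1 reduces them to the two problems.

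For (iii), consider the families for which the theory proves that all members define facets. They form a recursively enumerable set. Each such statement is true, since a counterexample could be verified in Peano arithmetic and the theory is consistent. By (i), the families for which the statement is true do not form a recursively enumerable set. ∎

PROOF OF COROLLARY 2: Use a program that leaves a state *home* and transfers $i$ to $j$, stopping if $j$ would exceed $k$. Then, for each unit removed from $j$, it increases $i$ twice modulo $k+1$. An increase at $k$ is done by running $i$ down to zero. When $j=0$ it returns home.

Every configuration leads to *stop* or to some $(\mathit{home},x,0)$. The latter leads to $(\mathit{home},2x\bmod(k+1),0)$. Join $(\mathit{home},0,0)$ to a marked vertex as in 5.2. Do the same for $(\mathit{home},1,0)$, by way of a state *start* that increases $i$ once and goes home (and stops if $i=k$).

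For even $k\ge2$, doubling permutes the residues modulo $k+1$. The unmarked components correspond to its cycles other than those through $0$ and $1$. There are none exactly when every nonzero residue is a power of $2$. This happens exactly when $k+1$ is a prime with primitive root $2$. ∎

# Part IV: idle vertices

## 6 type of family under investigation

Let a chain family as in Theorem 2 be given. Let $I$ be its set of idle vertices and $W$ the set of the other vertices of member $k$. We may assume $k>2w+1$, so that every vertex of $W$ has an entering and a leaving arc of coefficient zero within $W$.

On a large graph, an inequality with at most one nonzero coefficient defines a facet exactly when it is a positive multiple of some $-x_e\le0$ [3]. This is easily tested for all large $k$. So we may also assume that there are at least two nonzero coefficients.

A *path system* is the arc set of a collection of vertex-disjoint directed paths in $W$. It is *tight* if its weight under $a$ is $b_k$.

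### 6.1 needed facts about path systems

**LEMMA 5:** Member $k$ defines a facet if and only if the following conditions hold.

(A) The largest weight of a path system is $b_k$.

(B) Every arc within $W$ lies in a tight path system.

(C) If $y$ is supported on the arcs with $a_e\ne0$ and $y(S)=0$ for all tight path systems $S$, then $y=0$.

PROOF: A tour restricts to a path system of the same weight. Conversely, take a path system, counting isolated vertices as paths. While there are more than $\Delta+1$ paths, two can be joined by an arc of nonnegative coefficient. The idle vertices then join the remaining paths into a tour. So (A) says that the inequality is valid and has a tight tour.

Conditions (A) and (B) imply $a\ge0$, because a negative arc could be deleted from a tight system. They therefore also imply $b_k>0$.

Next, a combination of degree equations that vanishes on the arcs meeting $I$ vanishes everywhere. Indeed, for $u,v\in W$ and distinct $z,z'\in I$,

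$$\lambda_u+\mu_v=(\lambda_u+\mu_z)+(\lambda_{z'}+\mu_v)-(\lambda_{z'}+\mu_z).$$

So if the member defines a facet, every equation on the face that is supported within $W$ has coefficient vector proportional to $a$. This excludes the equation $x_e=0$, which gives (B). Since $b_k>0$, it also gives (C).

Conversely, assume (A), (B) and (C), and let $yx$ be constant on the tight tours. Since $a\ge0$, the paths of a tight system can be joined in any order into a tight hamilton path of $W$. This becomes a tight tour when $I$ is appended in any order.

Given $u\in W$, take a tight system containing an arc of coefficient zero that leaves $u$, and delete that arc. This shows that $u$ precedes $I$. Similarly, every vertex of $W$ follows $I$. By Lemma 1 and the degree equations of $W$, we may assume that $y$ vanishes on all arcs meeting $I$.

Let $e$ be an arc within $W$ with $a_e=0$. Take a tight tour of the above form through $e$, and move an interior vertex of the run $I$ into $e$. The tour stays tight, so $y_e=0$.

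Thus $y$ is supported on the arcs with $a_e\ne0$, and it is constant on tight path systems. By (C) and $b_k>0$, it is a multiple of $a$. The face is proper because $a$ is not a combination of degree equations. So it is a facet. ∎

### 6.2 main body of fourth part of proof

We use three classical results, all of which are effective.

(i) A set of finite words definable in monadic second-order logic is regular [17].

(ii) The letter counts of the words of a regular language form a Presburger definable set, and a Presburger definable set of nonnegative integers is ultimately periodic [18, 19].

(iii) The zero set of an integer linear recurrence sequence differs by a finite set from a union of residue classes. This is the Skolem–Mahler–Lech theorem. The classes, though not necessarily the finite set, can be computed [20].

If large members have a negative coefficient, none of them is a facet by Lemma 5. So assume $a\ge0$.

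*Condition (A).* Encode a set $S$ of arcs of nonzero coefficient by a word of length $k+1$. Letter $i$ records $\min(i,w)$, $\min(k-i,w)$ and the arcs of $S$ leaving layer $i$. Each arc is recorded by its *shape* $(\beta,\beta',j-i)$. Being a path system is a monadic second-order property of this word, and $a(S)$ is a sum of letter weights. By (i) and (ii), the set $K_0$ of those $k$ that satisfy (A) is ultimately periodic and computable.

*The tight systems.* Take a deterministic automaton for the path systems with $k\in K_0$, and keep only the states that lie on accepting runs. Subtract $b''$ from every letter weight. Every accepted word now has weight at most $b'-b''$, with equality exactly for the tight systems.

The automaton therefore has no cycle of positive weight. Let $\pi(s)$ be the largest weight of a run from the initial state to $s$. Keep only the transitions $s\to s'$ of weight $\pi(s')-\pi(s)$. Keep as accepting only those accepting states with $\pi(s)=b'-b''$. The resulting automaton $\mathcal A$ accepts exactly the tight systems with $k\in K_0$.

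*Condition (B).* For $k\in K_0$, condition (B) says that for every arc $e$ within $W$ there is an accepted $S$ such that $S\cup\{e\}$ is a path system. An arc is specified by two positions and two labels. So this is a monadic second-order statement about the unlabeled word of length $k+1$. Hence the set $K$ of those $k$ that satisfy both (A) and (B) is ultimately periodic and computable.

*Condition (C).* Fix $k\in K$. Call a transition or a state *used at time $i$* if it occurs at that time in an accepting run of $\mathcal A$ of length $k+1$. For $0\le i\le k$, introduce unknowns $y_i(t)$ for the shapes $t$ and $\psi_i(s)$ for the states $s$. Put $\psi_{k+1}=0$, and impose the following equations.

(i) $\psi_{i+1}(s')=\psi_i(s)+\sum_t y_i(t)$ for each transition $s\to s'$ used at time $i$, where the sum is over the shapes in its letter.

(ii) $\psi_i(s)=0$ if $i=0$ or if $s$ is not used at time $i$.

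(iii) $y_i(t)=0$ unless $t$ is the shape of an arc of nonzero coefficient leaving layer $i$.

In any solution, $y$ vanishes on all tight systems and determines $\psi$. Conversely, every $y$ as in (C) extends to a solution. Indeed, two prefixes that reach the same used state at the same time have a common completion, so they have the same value under $y$.

Let $M_k$ be the matrix of this system, and put $H_k=M_k^{\mathsf T}M_k$. Then (C) holds exactly when $\det H_k\ne0$. We define $M_k$ and $H_k$ in the same way for all other $k$.

*The determinant.* With the unknowns grouped by time, $H_k$ is block tridiagonal with blocks of fixed size. The set of states reachable in exactly $i$ steps is ultimately periodic in $i$. So is the set of states from which acceptance is possible in exactly $i$ steps. Hence block row $i$ of $H_k$ depends only on $[i]$ and $[k-i]$. Here $[i]$ records $i$ exactly below a fixed threshold and modulo a fixed period above it. Note that $[i]$ determines $[i+1]$.

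Expand $\det H_k$ over permutations, one block row at a time. Before block row $i$, all columns of blocks before $i-1$ must have been taken, and no column of a block after $i$ has been taken. Record $[i]$, $[k-i]$ and the set of columns taken in blocks $i-1$ and $i$.

This record has finitely many possible values. It determines the choices available in block row $i$, their entries, and the number of inversions that they add. The values $[k-i]$ can be guessed along the way, since exactly one consistent sequence of guesses ends in $[0]$.

So $\det H_k$ is a weighted count of the walks of length $k$ in a fixed, computable, finite digraph with integer weights. By the Cayley–Hamilton theorem it is an integer linear recurrence sequence.

Beyond a computable bound, member $k$ thus defines a facet exactly when $k\in K$ and $\det H_k\ne0$. Result (iii) completes the proof of Theorem 2. ∎

# Part V: conclusion

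Every single facet has a proof by dimension reduction, because it has a maximal chain of faces below it. Theorem 1 shows that the difficulty lies in passing from single members to a whole family. No effective proof system establishes all true facet theorems and no false ones, even when the members differ only in how often one block is repeated. By Theorem 2, a fixed number of idle vertices is enough for a program to find and prove the facet theorem of any chain family, up to finitely many exceptions.

Three questions are left open. First, Theorem 2 does not list the exceptions. The large ones are zeros of a linear recurrence sequence, and locating such zeros is the Skolem problem. Second, the inequalities of Theorem 1 use the coefficient $-1$. We do not know whether the problem stays undecidable for nonnegative chain families with fewer than three idle vertices. Third, we have not treated the symmetric polytope.

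## References

[1] B. Carr, "Using the dimension reduction technique to prove that clique trees define facets for the asymmetric traveling salesman polytope", *Management Sciences Research Report 608, Carnegie Mellon University* (1994)

[2] M. Fischetti, "Clique tree inequalities define facets of the asymmetric traveling salesman polytope", *Discrete Applied Mathematics* 56 (1995) 9–18

[3] M. Grötschel and M. W. Padberg, "Polyhedral theory", in *The Traveling Salesman Problem*, E. L. Lawler et al., Eds., Wiley, 1985, 251–305

[4] M. Queyranne and Y. Wang, "Symmetric inequalities and their composition for asymmetric travelling salesman polytopes", *Mathematics of Operations Research* 20 (1995) 838–863

[5] C. H. Papadimitriou and D. Wolfe, "The complexity of facets resolved", *Journal of Computer and System Sciences* 37 (1988) 2–13

[6] M. Köppe and Y. Zhou, "Toward computer-assisted discovery and automated proofs of cutting plane theorems", arXiv:1604.03649 (2016)

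[7] "Finite affine systems for flag vectors of polytopes", arXiv:2612.21555 (2026)

[8] R. E. Gomory, "Some polyhedra related to combinatorial problems", *Linear Algebra and its Applications* 2 (1969) 451–558

[9] T. Gallai, "Transitiv orientierbare Graphen", *Acta Mathematica Academiae Scientiarum Hungaricae* 18 (1967) 25–66

[10] C. H. Papadimitriou and K. Steiglitz, "Some examples of difficult traveling salesman problems", *Operations Research* 26 (1978) 434–443

[11] E. Balas and M. Fischetti, "A lifting procedure for the asymmetric traveling salesman polytope and a large new class of facets", *Mathematical Programming* 58 (1993) 325–352

[12] E. Balas and M. Fischetti, "On the monotonization of polyhedra", *Mathematical Programming* (1997) 59–84

[13] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967

[14] J. H. Conway, "Unpredictable iterations", *Proceedings of the 1972 Number Theory Conference*, Boulder, 49–52

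[15] M. Blum and C. Hewitt, "Automata on a 2-dimensional tape", *8th Annual Symposium on Switching and Automata Theory* (1967) 155–160

[16] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, 1987

[17] J. R. Büchi, "Weak second-order arithmetic and finite automata", *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 6 (1960) 66–92

[18] R. J. Parikh, "On context-free languages", *Journal of the ACM* 13 (1966) 570–581

[19] S. Ginsburg and E. H. Spanier, "Semigroups, Presburger formulas, and languages", *Pacific Journal of Mathematics* 16 (1966) 285–296

[20] J. Berstel and M. Mignotte, "Deux propriétés décidables des suites récurrentes linéaires", *Bulletin de la Société Mathématique de France* 104 (1976) 175–184
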